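# RA-SigNet: Saturation of the Curse of Dimensionality in Analytic Input-Affine Reach–Avoid Games with a Fixed Number of Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural operators for reach-avoid differential games read an avoid function at finitely many sensors and return the value function. However, universal approximation theorems do not say how large such an operator must be in high dimension. In this paper, we determine the worst-case number of sensors needed to evaluate the value function at one state. We consider input-affine games with a fixed number $m$ of inputs, a fixed horizon, 1-Lipschitz reach and avoid functions, and analytic vector fields whose derivative bounds do not depend on the state dimension $n$. At accuracy $\epsilon$, the logarithm of the number of sensors is $\min\{n,n_*\}^{1+o(1)}$, up to a factor polylogarithmic in $1/\epsilon$, where
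$$n_*=\exp\sqrt{2\ln(m+1)\ln(1/\epsilon)}.$$
Hence, the curse of dimensionality stops at a dimension that grows more slowly than every power of $1/\epsilon$. The dimension-free bound is attained by an explicit min-max network, termed RA-SigNet, whose sensors move with the query state and whose wiring does not depend on the vector fields. It yields a guaranteed inner approximation of the reach-avoid set and a winning strategy. The lower bound holds for adaptive randomized algorithms and bilinear dynamics. Finally, we show that the branch-trunk form of DeepONet cannot attain this size in the worst case, even when the obstacles are disks in a plane.

## I. Introduction

*Real-time safety verification* calls for certificates that can be recomputed whenever the environment changes. In *Hamilton-Jacobi reachability*, the certificate is the value function of a *reach-avoid differential game*, in which a controller must reach a target and stay clear of obstacles against an adversary [2]–[4]. Grid solvers compute this function at a cost exponential in the state dimension, which has motivated neural solvers such as DeepReach [5].

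*Neural operators* [6] aim to handle all obstacle configurations with one network [1], [7], [8]. Kokolakis et al. [1] proved that the map from the avoid function to the value function is 1-Lipschitz. They deduced that their architecture, RA-PI-DeepONet, approximates it on compact sets, and they applied it to a model beyond the range of grids. However, their theorem bounds neither the number of sensors nor the size of the network. The quantitative theory of [9] treats general operator classes and classical Hamilton-Jacobi solutions, and its rates for the latter deteriorate with the dimension. These results leave open whether any operator can escape the curse of dimensionality for nonlinear reach-avoid games.

*Dimension-free methods* are available for special Hamiltonians, through Hopf formulas [10] and max-plus expansions [11]. For general dynamics, one can index states by the input sequences that produce them [12], [13]. However, before pruning, the first-order tree of [12] has $\exp(\Theta(1/\epsilon))$ nodes even for a finite input set. Entropy bounds for reachable sets, with a power of $1/\epsilon$, have also been used to disprove exact controllability [14].

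The *signature* of an input is the sequence of its iterated integrals [15], [16]. It underlies high-order schemes for control systems [17] and concise representations of paths [18]. Storing signatures of degree $j$ on $N$ equal intervals takes about $N(m+1)^j$ numbers and gives an error of about $N^{-j}$. Balancing the two suggests $n_*^{\sqrt2}$ numbers, and we claim no novelty for this count. We show that letting the degree vary across time scales lowers it to $n_*$, up to logarithms, and that this exponent is optimal. We are not aware of an earlier determination of this rate for games, reachable sets, or signatures.

*Contributions.* We prove three results for input-affine games with a fixed number of inputs, a fixed horizon, 1-Lipschitz data, and dimension-independent analyticity bounds (Assumption 1). First, RA-SigNet approximates the solution operator with $\exp(O(n_*\ln^3(1/\epsilon)))$ sensors and min-max operations in every dimension (Theorem 1). Second, we prove a lower bound with the same constant in the exponent of $n_*$, which locates the dimension at which the curse stops (Theorem 2, the main result). Third, for obstacles in position space, fixed sensors suffice at the same rate when the model has small network approximations (Corollary 1), whereas a branch-trunk product can require a far larger size (Theorem 3).

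*Notation.* We write $\|\cdot\|$ for the Euclidean norm and the induced norm of multilinear maps, and $\|\cdot\|_\infty$ for the maximum norm. Throughout, $0<\epsilon\le1/10$ and
$$q\triangleq m+1,\qquad L\triangleq\ln(1/\epsilon),\qquad n_*\triangleq\exp\sqrt{2L\ln q}.$$
Positive constants $c,C,C_1,\ldots$ depend only on $m$ and on the constant $K$ of Assumption 1. Unnumbered constants may change from line to line.

## II. Reach-Avoid Differential Games

In this section, we specify the class of games, define its sensor complexity, and prove a stability estimate.

Consider the system
$$\dot x=f_0(x)+\sum_{i=1}^m w_if_i(x),\qquad w=(u,d)\in U\times D, \tag{1}$$
on the time interval $[0,1]$. The fields $f_i:\mathbb R^n\to\mathbb R^n$ are bounded and globally Lipschitz. The sets $U\subseteq[-1,1]^{m_u}$ and $D\subseteq[-1,1]^{m_d}$ are nonempty, compact, and convex, with $m_u\ge0$, $m_d\ge1$, and $m=m_u+m_d$. Admissible inputs are measurable, and we set $w_0\equiv1$. Other horizons and input ranges reduce to these by rescaling the fields.

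Let $\mathcal A$ be the set of bounded 1-Lipschitz functions on $\mathbb R^n$. Fix a *reach function* $r\in\mathcal A$ and a compact set $\Omega$ of query states. For an *avoid function* $a\in\mathcal A$ and a trajectory with $x(t)=x$, the cost and the value are, as in [1],
$$J_a\triangleq\min_{\tau\in[t,1]}\max\Big\{r(x(\tau)),\max_{\sigma\in[t,\tau]}a(x(\sigma))\Big\},\qquad
\mathcal T[a](t,x)\triangleq\inf_{\gamma}\sup_{d(\cdot)}J_a. \tag{2}$$
Here $u=\gamma[d]$, and $\gamma$ ranges over the nonanticipative strategies. The *reach-avoid set* $\mathcal S(a)$ consists of the states from which, at $t=0$, some strategy ensures $J_a\le0$ against every $d(\cdot)$.

**Assumption 1.** There is a convex set $\Omega'$ containing all trajectories that start in $\Omega$, such that each $f_i$ is smooth near $\Omega'$ and, for a fixed $K\ge1$,
$$\|f_i^{(j)}(x)\|\le j!\,K^{j+1},\qquad x\in\Omega',\quad j\ge0.$$

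For example, let $\Omega$ be the unit ball and let $f_i(x)=A_i\tanh(B_ix)$ with $\|A_i\|,\|B_i\|\le1$. Then Assumption 1 holds with $K$ depending only on $m$.

**Definition 1.** Fix $m_u$, $m_d$, and $K$. The *sensor complexity* $\mathsf N(n,\epsilon)$ is the least integer $N\geq1$ with the following property. For every game in $\mathbb R^n$ satisfying Assumption 1 and every $(t,x)\in[0,1]\times\Omega$, some randomized algorithm evaluates $a$ at no more than $N$ adaptively chosen points and, for each $a\in\mathcal A$, returns $\mathcal T[a](t,x)$ to within $\epsilon$ with probability at least $2/3$.

The algorithm knows the game and the query, and its computation is unrestricted. A lower bound on $\mathsf N$ therefore applies to every architecture that reads $a$ through point sensors, however it is trained.

A game that starts at time $t$ is equivalent to the game on $[0,1]$ with fields $(1-t)f_i$, which also satisfy Assumption 1. We use this normalization and write $X_w(\tau)$, $0\le\tau\le1$, for the resulting trajectory from $x\in\Omega$.

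**Proposition 1.** *Let Assumption 1 hold, and let $w,w'$ be admissible inputs with $\|\int_0^\tau(w-w')\|_\infty\le\delta$ for all $\tau\le\tau_1$. Then $\|X_w-X_{w'}\|\le C_1\delta$ on $[0,\tau_1]$, where $C_1\triangleq m(K+qK^3)e^{qK^2}$.*

*Proof.* Absorb the factor $1-t$ into the fields. The difference $X_w(\tau)-X_{w'}(\tau)$ equals
$$\sum_{i=0}^m\int_0^\tau w_i\big(f_i(X_w)-f_i(X_{w'})\big)+\sum_{i=1}^m\int_0^\tau(w_i-w_i')f_i(X_{w'}).$$
The function $f_i(X_{w'})$ is bounded by $K$, and its time derivative by $qK^3$. Integration by parts bounds the second sum by $m(K+qK^3)\delta$. Each $f_i$ is $K^2$-Lipschitz on $\Omega'$, so Gronwall's inequality gives the claim. ∎

## III. RA-SigNet

In this section, we construct the operator network. We first show that a short record of the input determines the state. We then merge input histories with nearly equal records, solve the game on the resulting graph, and bound the error.

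### A. A Multiscale Record of the Input

Let $e_0,\ldots,e_m$ be noncommuting variables. For a word $\alpha=\alpha_1\cdots\alpha_j$ over $\{0,\ldots,m\}$, put $e_\alpha\triangleq e_{\alpha_1}\cdots e_{\alpha_j}$ and $|\alpha|\triangleq j$. The *signature* of $w$ on an interval $I$ is the formal series $S_I(w)\triangleq\sum_\alpha S_I^\alpha(w)e_\alpha$, where $S_I^\emptyset=1$ and
$$S_I^\alpha(w)\triangleq\int_{\tau_1<\cdots<\tau_j\text{ in }I}w_{\alpha_1}(\tau_1)\cdots w_{\alpha_j}(\tau_j)\,d\tau_1\cdots d\tau_j .$$
Chen's identity [15] states that $S_{I\cup I'}=S_IS_{I'}$ when $I'$ immediately follows $I$. The norm $|P|_\rho\triangleq\sum_\alpha\rho^{|\alpha|}|P^\alpha|$ is submultiplicative. Since $|S_I^\alpha|\le|I|^{|\alpha|}/|\alpha|!$, we have
$$|S_I(w)|_\rho\le e^{q\rho|I|}. \tag{3}$$

Fix an integer $H\ge2$ and set
$$\eta\triangleq q^{-H^2},\quad R\triangleq\lceil H^2\log_2q\rceil,\quad N_0\triangleq\lceil4qK^2R\rceil,\quad \rho_\ell\triangleq N_0q^{\ell-1}.$$
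For $0\le\ell\le H$, let $\mathcal P_\ell$ be the partition of $[0,1]$ into $N_0q^\ell$ equal intervals. Thus $q\rho_\ell|I|=1$ for $I\in\mathcal P_\ell$.

The *record* of $w$ at time $\tau$ consists of the numbers
$$\rho_\ell^{|\alpha|}S^\alpha_{I\cap[0,\tau]}(w),\qquad 0\le\ell<H,\quad I\in\mathcal P_\ell,\quad|\alpha|\le H-\ell. \tag{4}$$
Each refinement has $q$ times as many intervals and keeps one degree fewer. Hence, the record has at most $2HN_0q^H$ entries, all in $[-1,1]$. The *distance* between two records is the maximum, over the intervals $I$, of the sum of the absolute differences of the entries belonging to $I$.

The following proposition is the key to the upper bound. Its recursion over nested partitions is in the spirit of Lyons' extension theorem [19].

**Proposition 2.** *Let Assumption 1 hold. If the records of two admissible inputs $w,w'$ at time $\tau$ are within distance $\eta$, then*
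$$\|X_w(\tau)-X_{w'}(\tau)\|\le C_2^Hq^{-H^2/2}.$$

*Proof.* Put $\Delta_I\triangleq S_{I\cap[0,\tau]}(w)-S_{I\cap[0,\tau]}(w')$ and $E_\ell\triangleq\max_{I\in\mathcal P_\ell}|\Delta_I|_{\rho_\ell}$. By (3), $E_H\le2e$.

Let $1\le\ell\le H$, and let $I\in\mathcal P_{\ell-1}$ consist of $I_1,\ldots,I_q\in\mathcal P_\ell$. A signature on a subinterval of $I_k$ has $\rho_{\ell-1}$-norm at most $e^{1/q}$. Chen's identity and telescoping therefore give
$$|\Delta_I|_{\rho_{\ell-1}}\le e\sum_{k=1}^q|\Delta_{I_k}|_{\rho_{\ell-1}}.$$
The terms of $\Delta_{I_k}$ of degree at most $H-\ell$ contribute at most $\eta$, and they vanish if $\ell=H$. Since $\rho_{\ell-1}=\rho_\ell/q$, the other terms contribute at most $q^{-(H-\ell+1)}E_\ell$. Thus
$$E_{\ell-1}\le e\,q^{-(H-\ell)}E_\ell+eq\eta,$$
and iteration yields
$$E_0\le2e^{H+1}q^{-H(H-1)/2}+He^Hq\eta\le C^Hq^{-H^2/2}. \tag{5}$$

Next, absorb $1-t$ into the fields and define $g_\emptyset(x)\triangleq x$ and $g_{i\alpha}\triangleq g_\alpha'f_i$. For $|\alpha|=j\ge1$, the function $g_\alpha$ is a sum of terms, each composed of $j$ derivatives of the fields, of orders $k_1,\ldots,k_j$ with sum $j-1$. Such a term has norm at most $K^{2j-1}\prod_lk_l!$ on $\Omega'$. One further differentiation multiplies the sum of the weights $\prod_lk_l!$ by $\sum_l(k_l+1)=2j-1$. Hence,
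$$\|g_\alpha(x)\|\le j!\,(2K^2)^j,\qquad x\in\Omega'. \tag{6}$$

Along a trajectory, $\frac{d}{d\tau}g_\alpha(X_w)=\sum_iw_ig_{i\alpha}(X_w)$. Iterating this identity on an interval $I=[\tau_0,\tau_1]$ of length at most $1/N_0$ gives the Chen–Fliess expansion [16]
$$X_w(\tau_1)=\sum_{|\alpha|\le R}S_I^\alpha(w)\,g_\alpha(X_w(\tau_0))+\mathrm{Rem}.$$
By (6), $\|\mathrm{Rem}\|\le(2qK^2/N_0)^{R+1}\le\eta/2$, and $\|g_\alpha\|\le\rho_0^{|\alpha|}$ for $|\alpha|\le R$. So if two trajectories agree at the start of $I\in\mathcal P_0$ and then use $w$ and $w'$, they differ by at most $E_0+\eta$ at the end of $I\cap[0,\tau]$.

Finally, replace $w$ by $w'$ on one interval of $\mathcal P_0$ at a time. All intermediate inputs are admissible. By Gronwall's inequality, each replacement moves the state at time $\tau$ by at most $e^{qK^2}(E_0+\eta)$. There are $N_0\le CH^2$ replacements, so (5) proves the claim. ∎

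### B. RA-SigNet Architecture

Let $H\ge2$ be the least integer with $C_2^Hq^{-H^2/2}\le\epsilon/2$. Then
$$H\le\sqrt{2L/\ln q}+C,\qquad q^H\le Cn_*. \tag{7}$$
Put $M\triangleq\lceil2(4C_1+qK)/\epsilon\rceil$ and $h\triangleq1/M$. Choose $h$-nets $U_h\subseteq U$ and $D_h\subseteq D$ in the maximum norm, with $|U_h||D_h|\le(2M)^m$.

A *history* of length $k$ is an input on $[0,kh]$ that takes a constant value in $U_h\times D_h$ on each step of length $h$. Its *label* is its record at time $kh$, with every entry rounded down to a multiple of
$$\eta'\triangleq\eta/(2eMq^H).$$

The network is built on a layered graph. The layer $Z_0$ contains the empty history. To form $Z_{k+1}$, extend each $z\in Z_k$ by each $(u,d)\in U_h\times D_h$, and keep one extension for every label that occurs. Let $z\cdot(u,d)$ denote the retained history that has the same label as the extension of $z$ by $(u,d)$. The pruning in [12] compares states, whereas labels compare only inputs. Hence, one graph serves all systems with the given $U$, $D$, and $K$.

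For a query $(t,x)$, the *sensor* of $z\in Z_k$ is $\xi_z\triangleq X_z(kh)$. Define $W_z\triangleq\max\{a(\xi_z),r(\xi_z)\}$ for $z\in Z_M$. On the earlier layers, define
$$W_z\triangleq\max\Big\{a(\xi_z),\ \min\Big\{r(\xi_z),\ \max_{d\in D_h}\min_{u\in U_h}W_{z\cdot(u,d)}\Big\}\Big\}. \tag{8}$$
The output of RA-SigNet is $\hat{\mathcal T}[a](t,x)\triangleq W_\emptyset$.

Like $\mathcal T$, this operator is monotone and 1-Lipschitz in $a$. At $t=1$ all sensors equal $x$, so the terminal condition $\hat{\mathcal T}[a](1,x)=\max\{r(x),a(x)\}$ holds exactly.

### C. Dimension-Free Approximation

The next theorem bounds the error and the size of the network. Its proof uses the graph game as a guide for the continuous game, in the manner of Krasovskii and Subbotin [20].

**Theorem 1.** *Let Assumption 1 hold. RA-SigNet has at most $\exp(Cn_*L^3)$ sensors and binary min-max operations. For all $a\in\mathcal A$ and $(t,x)\in[0,1]\times\Omega$,*
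$$|\hat{\mathcal T}[a](t,x)-\mathcal T[a](t,x)|\le\epsilon,$$
*and the minimizers in (8) define a nonanticipative strategy with $J_a\le\hat{\mathcal T}[a](t,x)+\epsilon$ against every $d(\cdot)$. Consequently,*
$$\{x\in\Omega:\mathcal T[a](0,x)\le-2\epsilon\}\subseteq\{x\in\Omega:\hat{\mathcal T}[a](0,x)\le-\epsilon\}\subseteq\mathcal S(a).$$

*Proof.* By (7), a label has at most $2HN_0q^H\le Cn_*L^{3/2}$ entries. Each entry takes at most $3/\eta'\le e^{CL}$ values. Hence $\ln|Z_k|\le Cn_*L^{5/2}$, which gives the size bound.

Let $\hat w$ be a history of length $M$, and let $z_0,\ldots,z_M$ be its path in the graph. We claim that
$$\|X_{\hat w}(kh)-\xi_{z_k}\|\le\epsilon/2,\qquad0\le k\le M. \tag{9}$$
For $j\le k$, let $w^j$ equal $z_j$ on $[0,jh]$ and $\hat w$ on $(jh,kh]$. The inputs $w^{j-1}$ and $w^j$ have the same label at time $jh$, so their records at that time are within $2q^H\eta'$. They agree afterwards. By Chen's identity and (3), their records at time $kh$ are within $2eq^H\eta'=\eta/M$. Summing over $j$ shows that the records of $w^0=\hat w$ and $w^k=z_k$ are within $\eta$. Proposition 2 gives (9).

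Define the discrete cost
$$\hat J\triangleq\min_{k\le M}\max\Big\{r(\xi_{z_k}),\max_{j\le k}a(\xi_{z_j})\Big\}.$$
Trajectories have speed at most $qK$. Hence, (9) and Proposition 1 show that every admissible $w$ with $\sup_\tau\|\int_0^\tau(w-\hat w)\|_\infty\le4h$ has a cost satisfying
$$|J_a-\hat J|\le4C_1h+qKh+\epsilon/2\le\epsilon. \tag{10}$$
Write $(u_k,d_k)$ for the value of $\hat w$ on step $k$, that is, on $[kh,(k+1)h)$. Backward induction in (8) gives $\hat J\le W_\emptyset$ if every $u_k$ is a minimizing reply to $d_k$. It gives $\hat J\ge W_\emptyset$ if every $d_k$ is maximizing.

For the upper bound, the controller chooses $d_0\in D_h$ arbitrarily. For $k\ge1$, it chooses $d_k\in D_h$ within $h$ of the mean of $d$ over step $k-1$, which lies in $D$ by convexity. On step $k$ it plays a minimizing reply $u_k$ to $d_k$. This strategy is nonanticipative. For $\tau$ in step $k$, the vectors $\int_0^{kh}d$ and $h\sum_{j=1}^kd_j$ differ by at most $h$. The rest of $\int_0^\tau(w-\hat w)$ consists of three integrals over intervals of length at most $h$, each with integrand bounded by one. Thus (10) applies, and $J_a\le W_\emptyset+\epsilon$.

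For the lower bound, fix a strategy $\gamma$. On step $k$, let the adversary play a maximizer $d_k$ at $z_k$. By nonanticipativity, this determines $\gamma[d]$ almost everywhere on that step. Choose $u_k\in U_h$ within $h$ of its mean there, and put $z_{k+1}=z_k\cdot(u_k,d_k)$. The integrals of the real and discrete inputs differ by at most $3h$. By (10), $J_a\ge W_\emptyset-\epsilon$.

The inclusions follow from the error bound and the guarantee for the strategy. ∎

Moving every sensor by at most $\epsilon'$ changes the output by at most $\epsilon'$, for all $a\in\mathcal A$ at once. The sensors can therefore be computed by an ODE solver or learned without reference to any avoid function.

## IV. Sensor Complexity

In this section, we show that the rate of Theorem 1 is optimal. We first construct a system whose state stores about $n_*$ bits of the adversarial input at resolution $\epsilon$. We then hide an obstacle at one of the resulting states.

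### A. Many Well-Separated Reachable States

Let $U=[-1,1]^{m_u}$, $D=[-1,1]^{m_d}$, and $\kappa\triangleq1/(2q)$. The *signature system of degree $j$* has coordinates $x_\alpha$, $|\alpha|\le j$, and bilinear dynamics
$$\dot x_\emptyset=0,\qquad\dot x_{\alpha i}=\kappa w_ix_\alpha. \tag{11}$$
Its dimension is at most $2q^j$, and it can be padded with constant coordinates. From the state $x^\circ$ with $x^\circ_\emptyset=1$ and all other coordinates zero, the solution is $x_\alpha(\tau)=\kappa^{|\alpha|}S^\alpha_{[0,\tau]}(w)$.

Each field is linear with norm at most $\kappa$, so $\|x(\tau)\|\le e^{1/2}<2$. After a smooth cutoff outside the ball of radius $3$, Assumption 1 holds with $\Omega=\{x^\circ\}$, with $\Omega'$ the ball of radius $2$, and with $K=1$.

The following proposition uses nested commutators, the classical device for moving along Lie brackets. These require running the drift backwards, which we circumvent by polynomial extrapolation.

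**Proposition 3.** *Let $b\ge4$ be an integer, and consider (11) with $j=b(b+1)$. There are a time $\tau^*\le1/2$, a control $u^*$, and adversarial inputs $d^1,\ldots,d^N$ such that the states $c_k$ reached from $x^\circ$ at time $\tau^*$ under $(u^*,d^k)$ are pairwise at distance at least $\delta\in(0,1]$, where*
$$\ln(1/\delta)\le\tfrac12b^4\ln q+Cb^3,\qquad\ln\ln N\ge b^2\ln q-Cb\ln b. \tag{12}$$

*Proof.* *Step 1: Free paths.* A *free path* is a piecewise constant map $v:[0,T]\to[-1,1]^q$, whose component $v_0$ need not equal one. We say that $v$ *represents* a homogeneous polynomial $P$ of degree $k\geq1$, possibly zero, if its signature is $1+P$ plus terms of degree above $k$.

Concatenation multiplies signatures, and the reversed path $\bar v(\tau)=-v(T-\tau)$ has the inverse signature. Suppose that $v,v'$ represent $P,P'$ in degrees $k,k'$. Then:

- If $k=k'$, the concatenation $vv'$ represents $P+P'$.
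- The commutator $[v,v']\triangleq vv'\bar v\bar v'$ represents $[P,P']=PP'-P'P$ in degree $k+k'$.
- The stretched path $v(\cdot/\lambda)$ represents $\lambda^kP$.

Starting from unit segments, we can thus represent every bracket $[e_{i_1},[e_{i_2},\ldots,e_{i_b}]\cdots]$ by a path of duration at most $2^{b+1}$. These brackets span the degree-$b$ part of the free Lie algebra. By Witt's formula [21], its dimension is
$$\frac1b\sum_{k\mid b}\operatorname{M\ddot ob}(k)\,q^{b/k}\ge\frac{q^b-2q^{b/2}}b\ge\frac{q^b}{2b},$$
where $\operatorname{M\ddot ob}$ is the Möbius function. Choose a basis $P_0,\ldots,P_Q$ of such brackets, with representing paths $p_0,\ldots,p_Q$. Then $q^b/(4b)\le Q\le q^b$. Some basis bracket contains the letter $m$, and we take it to be $P_0$.

*Step 2: Writing $Q^b$ bits.* For $\sigma\in\{0,1\}$, let $v^{0,\sigma}$ be $p_0$ with its $m$-th component multiplied by $\sigma$. This path represents $\sigma P_0$. For $\ell\ge1$, split $\sigma\in\{0,1\}^{Q^\ell}$ into $Q$ equal blocks $\sigma_1,\ldots,\sigma_Q$, and define the concatenation
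$$v^{\ell,\sigma}\triangleq\prod_{k=1}^Q\big[\,p_k(\cdot/Q^{\ell-1}),\ v^{\ell-1,\sigma_k}\big].$$
Only the $m$-th component depends on $\sigma$. The durations satisfy $T_0\le2^{b+1}$ and $T_\ell\le2Q(2^{b+1}Q^{\ell-1}+T_{\ell-1})$. Hence $v^\sigma\triangleq v^{b,\sigma}$ has duration $T\le2^{2b+3}Q^b$. In degree $j$, it represents
$$Q^{b^2(b-1)/2}\sum_{k_1,\ldots,k_b=1}^Q\sigma_{k_b\cdots k_1}\,[P_{k_b},[\ldots,[P_{k_1},P_0]\cdots]]. \tag{13}$$

The products of $b+1$ factors from $P_0,\ldots,P_Q$ are linearly independent, being tensor products of independent vectors. The only product ending in $P_0$ in the displayed bracket is $P_{k_b}\cdots P_{k_1}P_0$. Thus the sum in (13) determines $\sigma$. Its coefficients in the words $e_\alpha$ are integers. So, for $\sigma\ne\sigma'$, some word $\alpha$ of length $j$ satisfies
$$|S^\alpha(v^\sigma)-S^\alpha(v^{\sigma'})|\ge Q^{b^2(b-1)/2}. \tag{14}$$

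*Step 3: Restoring the drift.* Add a constant $s$ to the zeroth component of both paths. The difference in (14) becomes a polynomial $\psi(s)$ of degree at most $j$. Lagrange interpolation at the nodes $s_l=2+l/j$, $0\le l\le j$, gives
$$|\psi(0)|\le\max_l|\psi(s_l)|\sum_{l=0}^j\frac{(3j)^j}{l!\,(j-l)!}\le(6e)^j\max_l|\psi(s_l)|.$$

For $s=s_l$, we have $1\le v^\sigma_0+s\le4$. Introduce the time $\tau=(8T)^{-1}\int(v^\sigma_0+s)$ and the inputs $w_i=v^\sigma_i/(v^\sigma_0+s)$, $1\le i\le m$. These inputs are admissible on an interval $[0,\tau_l]$ with $\tau_l\le1/2$. Neither $\tau_l$ nor $w_1,\ldots,w_{m-1}$ depends on $\sigma$, and $w_m$ belongs to the adversary. The change of variables multiplies signature coefficients of degree $j$ by $(8T)^{-j}$.

Let $x^{\sigma,l}$ be the resulting state of (11) at time $\tau_l$. For every $\sigma\ne\sigma'$, some $l$ satisfies
$$\|x^{\sigma,l}-x^{\sigma',l}\|\ge\delta_0\triangleq Q^{b^2(b-1)/2}(96eqT)^{-j}.$$

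*Step 4: Selecting one node.* Put $\delta\triangleq\min\{1,\delta_0/3\}$. For each $l$, choose a maximal $\delta$-separated subset $Y_l$ of $\{x^{\sigma,l}\}_\sigma$. Assign to $\sigma$ a tuple of nearest points in $Y_0\times\cdots\times Y_j$. By Step 3, this assignment is injective. Hence some $Y_l$ has $N\ge2^{Q^b/(j+1)}$ points, and we take these as $c_1,\ldots,c_N$, with $\tau^*=\tau_l$.

The second bound in (12) follows from $Q\ge q^b/(4b)$. The first follows from $\ln Q\le b\ln q$ and
$$\ln(1/\delta_0)\le\Big(b^2(b+1)-\frac{b^2(b-1)}2\Big)\ln Q+Cb^3.\qquad∎$$

### B. The Saturation Theorem

**Theorem 2.** *Fix $m_u\ge0$, $m_d\ge1$, and $K\ge1$, and put $\nu\triangleq\min\{n,n_*\}$. The sensor complexity of the games (1), (2) under Assumption 1 satisfies*
$$\ln\mathsf N(n,\epsilon)\le C\nu L^3 \tag{15}$$
*and, whenever $\nu\ge C$,*
$$\ln\mathsf N(n,\epsilon)\ge\nu\exp\big(-C\sqrt{\ln\nu}\,\ln\ln\nu\big). \tag{16}$$
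*In particular, as $\epsilon\to0$,*
$$\ln\ln\sup_n\mathsf N(n,\epsilon)=(1+o(1))\sqrt{2\ln(m+1)\ln(1/\epsilon)}.$$
*The lower bound (16) also holds for deterministic algorithms that measure $a$ by arbitrary, adaptively chosen linear functionals.*

*Proof.* Theorem 1 gives (15) when $n\ge n_*$. For smaller $n$, note that all trajectories from $x$ stay in the ball of radius $qK$ about $x$. Evaluate $a$ on an $\epsilon/2$-net of this ball with at most $(1+4qK/\epsilon)^n$ points. Any $\tilde a\in\mathcal A$ with the same samples is within $\epsilon$ of $a$ on the ball. As observed in [1], the costs, and hence the values, then differ by at most $\epsilon$. This proves (15).

For the lower bound, take the system of Proposition 3. Extend $u^*$ and the $d^k$ by zero outside $[0,\tau^*]$, and put $y(\tau)\triangleq\int_0^\tau u^*$. The coordinates indexed by one-letter words satisfy $x_0=\kappa\tau$ and $x_i=\kappa\int_0^\tau w_i$. With $\mu\triangleq\kappa/(8C_1)$, define
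$$r(x)\triangleq\min\{1,|x_0-\kappa|\},\qquad a_0(x)\triangleq\min\Big\{1,\tfrac12\max_{1\le i\le m_u}|x_i-\kappa y_i(x_0/\kappa)|\Big\},$$
$$\beta_k(x)\triangleq\mu\max\{0,\delta/2-\|x-c_k\|\},\qquad a_\zeta\triangleq a_0+\sum_{k=1}^N\zeta_k\beta_k,\quad\zeta\in[-1,1]^N.$$
Here $a_0=0$ if $m_u=0$. The sets $\{\beta_k>0\}$ are disjoint, so $a_\zeta$ has Lipschitz constant at most $2^{-1/2}+\mu\le1$. Along trajectories,
$$r=\kappa(1-\tau),\qquad a_0=\frac\kappa2\Big\|\int_0^\tau(u-u^*)\Big\|_\infty .$$
Playing $u^*$ shows that $\mathcal T[a_0](0,x^\circ)=0$. We claim that
$$\mathcal T[a_\zeta](0,x^\circ)\ge\mu\delta/4\quad\text{whenever }\zeta_k=1\text{ for some }k. \tag{17}$$

Let the adversary play $d^k$, and let $u$ be any response. In (2), a time $\tau<\tau^*$ costs at least $\kappa/2\ge\mu\delta/4$. It remains to find a time in $[0,\tau^*]$ at which $a_\zeta\ge\mu\delta/4$. If $\|\int_0^\tau(u-u^*)\|_\infty\le\delta/(4C_1)$ throughout that interval, Proposition 1 gives $\|x(\tau^*)-c_k\|\le\delta/4$, and $\tau^*$ is such a time. Otherwise, at some time in the interval, $a_\zeta\ge\kappa\delta/(8C_1)-\mu\delta/2=\mu\delta/2$. This proves (17).

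Suppose that $2\epsilon<\mu\delta/4$. We conclude with two standard arguments from information-based complexity [22].

First, run a randomized algorithm with $N'$ evaluations on $a_0$. For some $k$, it queries the set $\{\beta_k>0\}$ with probability at most $N'/N$. On $a_0+\beta_k$, its output is therefore at most $\epsilon$ with probability at least $2/3-N'/N$. By (17), such an output is incorrect. Hence $N'\ge N/3$.

Second, suppose that a deterministic algorithm applies fewer than $N$ linear functionals to $a_0$. They all vanish on some nonzero combination $\sum_k\zeta_k\beta_k$. Scale it so that $\|\zeta\|_\infty=1$ and some $\zeta_k=1$. The algorithm returns the same output on $a_0$ and $a_\zeta$, and one of the two outputs is incorrect.

It remains to choose $b$. The number $B\triangleq\sqrt{\ln\nu/\ln q}$ satisfies $q^{B^2}\le n$ and $\frac12B^4\ln q\le L$. Take $b=\lfloor B-C_3\rfloor$ with $C_3$ large. For $\nu\ge C$, we then have $b\ge4$ and $2q^{b(b+1)}\le n$. Since $B^4\ge b^4+4C_3b^3$, the first bound in (12) gives $2\epsilon<\mu\delta/4$. The second gives (16). ∎

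The same proofs determine the *metric entropy of reachable sets* under Assumption 1. Rounding the step means of an input, as in the proof of Theorem 1, shows that the sensors form an $\epsilon$-net of the states reachable from $x$. Proposition 3 supplies the matching packing. Thus the worst-case $\epsilon$-covering number of the set reachable from one state, over all dimensions, is $\exp(n_*^{1+o(1)})$.

## V. Obstacles in Position Space

In this section, we consider avoid functions that depend only on two or three position coordinates, as in the examples of [1]. We show that fixed sensors then suffice, but that the branch-trunk product is an obstruction.

### A. Fixed Sensors

Let $\pi$ be the projection onto $k\le3$ coordinates. The *size* of a ReLU network is its number of connections, with skip connections allowed.

**Corollary 1.** *Let Assumption 1 hold, let $\pi\Omega\subseteq[-K,K]^k$, and let $\epsilon\le c$. Suppose that, on the unit neighborhood of $\Omega'$, the fields are $K^2$-Lipschitz and each of $f_0,\ldots,f_m,r$ is within $\epsilon$ of a ReLU network of size $P$. Then there is a ReLU network of size at most $(P+n)\exp(Cn_*L^3)$ that takes $x\in\Omega$ and the values of $\bar a$ at $C\epsilon^{-k}$ fixed points, and returns $\mathcal T[\bar a\circ\pi](0,x)$ to within $C\epsilon$ for every bounded 1-Lipschitz $\bar a$.*

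*Proof.* Compute each sensor by at most $M$ Euler steps with the approximate fields. The errors satisfy $\varepsilon_{l+1}\le(1+qK^2h)\varepsilon_l+qh\epsilon+Ch^2$. By induction, they remain below $C\epsilon\le1$. This takes $CM(P+n)$ connections per sensor.

The computed positions lie in a cube of side $C$. For a grid $\{y_l\}$ of spacing $\epsilon$ in this cube, the function $\min_l\{\bar a(y_l)+\|y-y_l\|_1\}$ is within $C\epsilon$ of $\bar a(y)$. Use it and the network for $r$ in (8). Absolute values and binary minima and maxima are ReLU networks of bounded size, so Theorem 1 gives both bounds. ∎

### B. A Limit of the Branch-Trunk Product

At $t=0$, RA-PI-DeepONet [1] has the form
$$\max\{r(x),a(x)\}+\sum_{l=1}^p\mathcal B_l(a)\,\mathcal N_l(x)+b_0. \tag{18}$$
Where $r(x)>0$, its mask replaces this output by the maximum of it and $a(x)$. We allow arbitrary maps $\mathcal B_l$ and $\mathcal N_l$.

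That a linear trunk space limits accuracy is known from [23]. To quantify the effect of the state dimension, we use the following theorem of Razborov [24], in the rank form that follows from [25]. There is $c_0>0$ such that, for all large $N$, every real matrix indexed by subsets $A,B\subseteq\{1,\ldots,N\}$ that is entrywise within $1/3$ of $\mathbf 1\{A\cap B\ne\emptyset\}$ has rank at least $\exp(c_0\sqrt N)$.

**Theorem 3.** *Let $C\le n\le\exp(cL/\ln L)$. There is a game in $\mathbb R^n$, with fields that are quadratic on $\Omega'$ and satisfy Assumption 1 with $K=1$, that has the following property. Suppose that (18), with or without the mask, approximates $\mathcal T[a](0,\cdot)$ on $\Omega$ to within $\epsilon$ whenever $a$ is the truncated signed distance function of a union of equal disjoint disks in a fixed coordinate plane. Then $p\ge\exp(c\sqrt n)$.*

*Proof.* Put $j=\lfloor\log_2n\rfloor-2$. Let $s$ be the state of the signature system (11) of degree $j$ in the two letters $0$ and $m$. The other inputs have no effect. Append a vector $\theta$ of the same dimension and a scalar $y$, with
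$$\dot\theta=0,\qquad\dot y=\langle\theta,\dot s\rangle .$$
The total dimension is below $2^{j+2}\le n$. On $\Omega'=\{\|s\|\le2,\ \|\theta\|\le1,\ |y|\le2\}$, the fields and their first two derivatives have norm at most $3\kappa\le1$. Cut the fields off outside a large ball. The position coordinates are $(s_0,y)$, where $s_0=\kappa\tau$.

Enumerate $\{0,1\}^j$ as $\omega^1,\ldots,\omega^N$, with $N=2^j$. Let $d^k$ set $w_m=\omega^k_l$ on the $l$-th of $j$ equal parts of $[0,1/2]$, and $w_m=0$ afterwards. With $\lambda=\kappa/(2j)$, the resulting value $s^k$ of $s(1/2)$ is the truncation at degree $j$ of
$$\prod_{l=1}^j\exp\big(\lambda(e_0+\omega^k_le_m)\big).$$

Introduce noncommuting variables $Y_0,Y_1$, and substitute
$$e_0\mapsto\lambda^{-1}\log(1+Y_0),\qquad e_0+e_m\mapsto\lambda^{-1}\log(1+Y_1).$$
This substitution does not lower degrees, and it maps the product above to $\prod_l(1+Y_{\omega^k_l})$. Let $\langle\phi_k,s\rangle$ be the coefficient of the word $Y_{\omega^k_1}\cdots Y_{\omega^k_j}$ in the image of $s$. Then $\langle\phi_k,s^{k'}\rangle=\mathbf 1\{k=k'\}$. The images of $e_0$ and $e_m$ have $|\cdot|_{1/2}$-norm at most $2/\lambda$. Hence each coordinate of $\phi_k$ is at most $(4/\lambda)^j$ in absolute value, and $\|\phi_k\|\le(Cj)^j$.

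Put $\Delta=(C_4j)^{-j}$ with $C_4$ large, and $\delta=\Delta/15$. For $A\subseteq\{1,\ldots,N\}$, let
$$\theta_A\triangleq\Delta\sum_{k\in A}k\,\phi_k,\qquad x^A\triangleq(x^\circ,\theta_A,0).$$
Then $\|\theta_A\|\le1$. Let $\Omega$ consist of the states $x^A$. From $x^A$ we have $y=\langle\theta_A,s\rangle$ at all times. Under $d^k$, the position traces a graph of slope at most $4$ that passes through $(\kappa/2,\ k\Delta\mathbf 1\{k\in A\})$.

Let $\Sigma$ be the union of the $s$-trajectories of $d^1,\ldots,d^N$. Define
$$r\triangleq\min\big\{\max\{0,\delta-\operatorname{dist}(s,\Sigma)\},\ |s_0-\kappa|\big\},$$
$$a_B\triangleq\max\Big\{-1,\ \delta-\min_{k\in B}\|(s_0,y)-(\kappa/2,k\Delta)\|\Big\}.$$
We claim that
$$\mathcal T[a_B](0,x^A)=\delta\,\mathbf 1\{A\cap B\ne\emptyset\}. \tag{19}$$

The value lies in $[0,\delta]$, since $0\le r\le\delta$ and $a_B\le\delta$. If $k\in A\cap B$, the input $d^k$ keeps $r=\delta$ on $[0,1/2]$ and gives $a_B=\delta$ at time $1/2$. The value is then $\delta$.

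If $A\cap B=\emptyset$, each of the $N$ graphs stays at distance at least $\Delta/5=3\delta$ from every disk center. The position is a 2-Lipschitz function of $s$, so $a_B\le0$ as long as $\operatorname{dist}(s,\Sigma)\le\delta$. For any input, take $\tau$ in (2) to be the first time that this distance equals $\delta$, or $\tau=1$ if there is none. Then $r=0$ at time $\tau$, and the cost is zero. This proves (19).

The upper bound on $n$, with $c$ small, ensures that $\epsilon\le\delta/3$. At each $x^A$ we have $r=\delta$ and $a_B\le-\delta$. So the mask is inactive whenever the output is accurate, and the first term of (18) equals $\delta$. The matrix of outputs, divided by $\delta$, therefore has rank at most $p+1$. By (19), it is within $1/3$ of $\mathbf 1\{A\cap B\ne\emptyset\}$. The cited rank bound gives $p+1\ge\exp(c_02^{j/2})$, which proves the theorem. ∎

In this game, the fields are quadratic, and $\operatorname{dist}(s,\Sigma)$ is within $\epsilon$ of a minimum of $O(n/\epsilon)$ Euclidean distances. Piecewise linear interpolation of the square and the square root thus gives the networks required by Corollary 1, with $P$ polynomial in $n/\epsilon$. At the largest $n$ allowed in Theorem 3, a ReLU network with fixed sensors achieves $\ln\ln(\text{size})=O(\sqrt L)$, while every architecture of the form (18) needs $\ln\ln p\ge cL/\ln L$.

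## VI. Conclusion

For input-affine reach-avoid games with a fixed number of inputs, a fixed horizon, 1-Lipschitz data, and dimension-independent analyticity bounds, we showed that the sensor complexity grows almost exponentially with the state dimension up to $n_*=\exp\sqrt{2\ln(m+1)\ln(1/\epsilon)}$ and then saturates. RA-SigNet attains the saturated rate and certifies its output for every avoid function in the class. The branch-trunk product does not attain it, even for planar obstacles.

These results concern the worst case. The saturated cost is superpolynomial in $1/\epsilon$, the constants grow rapidly with $m$ and $K$, and we have not analyzed residual-based training. Two questions remain open: whether the factor lost in (16) can be made polylogarithmic, and how much the rate improves when the Lie algebra of the fields grows slowly.
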